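\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\CV}{\mathcal V}
\newcommand{\CG}{\mathcal G}
\newcommand{\CE}{\mathcal E}
\newcommand{\CT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\indi}{\mathbf 1}
\newcommand{\PS}{\mathsf{PSPACE}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Complexity of partially observed control of a heat equation]{Linear-quadratic control of a stochastic heat equation with weak nonlinear sensors is PSPACE-complete}
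\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 93E11, 68Q17, 60H15, 65Y20}
\keywords{Partially observed optimal control, stochastic heat equation, nonlinear filtering, dual effect, computational complexity}

\begin{abstract}
We determine the worst-case complexity of a partially observed control problem for the stochastic heat equation. The dynamics are linear and Gaussian, the three controls are unconstrained, and the cost is quadratic. The only nonlinear ingredient is a scalar, time-dependent sensor that reads a fixed number of Fourier coefficients. For each order of smoothness $r$ we fix this number and the actuators. We then show that approximating the optimal cost within $\eps$, with $1/\eps$ counted as the input size, is PSPACE-complete. This holds on every rational horizon and in every ball of radius at most one around the zero sensor, in a weighted $C^r$ norm. Unless $\mathsf P=\PS$, no deterministic method therefore runs in time polynomial in $1/\eps$ uniformly over such a ball. Unless the polynomial hierarchy collapses, $\eps$-optimal controllers cannot always be realized by circuits of size polynomial in $1/\eps$.
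\end{abstract}
\maketitle

\section{Introduction}

Let $T>0$, let $H=L^2(0,\pi)$, and let $e_j(x)=\sqrt{2/\pi}\sin(jx)$. The state of our system solves the controlled stochastic heat equation
\begin{equation}\label{sde}
dX(t)=\big[\Delta X(t)+b_1u_1(t)+b_2u_2(t)+b_3u_3(t)\big]dt+dW(t)
\end{equation}
with Dirichlet boundary conditions. Here $W$ is a cylindrical Wiener process on $H$ and the actuators $b_i$ are trigonometric polynomials. We write $X_j=\langle X,e_j\rangle$. The initial state is independent of $W$ and has the invariant law of the uncontrolled equation, so the $X_j(0)$ are independent $\mathcal N(0,1/(2j^2))$ variables.

The controller sees only the scalar process
\begin{equation}\label{obs}
dY(t)=h\big(t,X_2(t),\dots,X_d(t)\big)dt+dB(t),\qquad Y(0)=0,
\end{equation}
where $B$ is an independent Brownian motion and the \emph{sensor} $h$ is bounded. We give \eqref{obs} its usual meaning by a change of measure \cite{FP82}. Under a reference probability $\PP$, the process $Y$ is a Brownian motion independent of $(X(0),W)$. A control is an $\rr^3$-valued process $u$, progressively measurable for the filtration $\CF^Y_t$ of $Y$, with $\int_0^T|u|^2dt<\infty$ a.s. Writing $h_t$ for the drift in \eqref{obs}, put
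\[
L_t=\exp\Big\{\int_0^th_s\,dY(s)-\frac12\int_0^th_s^2\,ds\Big\},\qquad d\QQ^u=L_T\,d\PP .
\]
Under $\QQ^u$ the pair $(X(0),W)$ keeps its law and \eqref{obs} holds. Expectations under $\PP$ and $\QQ^u$ are denoted by $\EE$ and $\EE^u$. The cost is
\begin{equation}\label{cost}
J(u)=\EE[L_T\,\CC(u)],\qquad \CC(u)=\frac12\int_0^T|u(t)|^2dt+\frac12\big(X_1(T)+X_2(T)\big)^2 .
\end{equation}

\medskip
\noindent\textbf{Problem}: given the sensor $h$ and $\eps>0$, compute $V(h):=\inf_uJ(u)$ with error at most $\eps$.
\medskip

Bao, Cao and Qian \cite{BCQ} proposed a method for partially observed control of semilinear SPDEs that combines finite elements, a particle filter and stochastic gradient descent; see also \cite{ABYZ,CQY}. Their first test case is a heat equation with additive noise, a quadratic cost, and a bounded nonlinear sensor of finitely many spatial averages. They left the convergence analysis open. We ask whether any method can solve problems of this kind with work polynomial in $1/\eps$.

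There are reasons to expect so. With full observation, or with an affine sensor, \eqref{sde}--\eqref{cost} is solved by Riccati equations and the separation principle \cite{Won68}. Only $d$ Fourier modes matter, and $d$ is fixed. The cost of a given controller can be estimated by simulation in polynomial time. The one remaining difficulty is the dual effect \cite{Fel60,BST74}: the control changes how informative the observations are. One might hope to treat this effect as a perturbation when the sensor is weak or the horizon is short.

Several approximation methods are available for partially observed diffusions. Li, Tan and Tang \cite{LTT} proved convergence of discrete-time schemes. Demirci, Pradhan and Y\"uksel \cite{DPY} proved near-optimality of policies obtained from finite models. Bayraktar, Ekren, He and Zhang \cite{BEHZ} found sharp rates for a particle approximation of the optimal value. Neural network methods were developed in \cite{LTY,HCFS}. These works do not bound the work needed to reach a given accuracy by a polynomial.

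The hardness results that we know concern discrete time. The closest is the theorem of Papadimitriou and Tsitsiklis \cite{PT87} that finite-horizon partially observed Markov decision problems are PSPACE-complete; see \cite{LGM} for hardness of approximation. The same authors \cite{PT86} introduced the use of discrete reductions to bound the dependence on $1/\eps$ in continuous, decentralized problems. Selecting sensors for a linear Gaussian system is NP-hard to approximate \cite{TCPJ}. For bilinear observations, failure of separation and nonuniqueness of the optimal control were shown in \cite{SCJFD}; see also \cite{MCSJDF}. The reductions in \cite{PT87,LGM} store a formula in a growing state space and horizon, and obtain Boolean choices from a finite action set. In our problem the plant and horizon are fixed, the control cost is strictly convex, and the input is a small smooth function of a fixed number of variables.

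Our main result is that, for suitable fixed actuators, the Problem is nevertheless PSPACE-complete, however weak the sensors and however short the horizon. The sensors are allowed to depend on time, and the actuation is finite-dimensional. In both respects the setting differs from the test case of \cite{BCQ}.

The proof has three ingredients. First, an arbitrarily weak sensor can make the optimal cost a nondifferentiable function of the initial law. A posterior bias $z$ is then worth about $c_0|z|$. Second, a sensor that responds only to increments of a controlled mode converts control energy, almost isometrically, into a martingale of the controller's choice. Third, the variance of $z$ can be made a random quadratic form in this martingale. The reward $c_0|z|$ favors constant variance, and so imposes any prescribed system of homogeneous quadratic equations on the martingale. Such systems encode games against nature.

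Section \ref{sec:pre} states the results and constructs the nondifferentiable example. Section \ref{sec:game} translates games into quadratic equations. Section \ref{sec:sensor} builds the sensors and proves hardness. Section \ref{sec:disc} proves the upper bound and the consequences for controllers.

\section{Preliminaries and main results}\label{sec:pre}

\subsection{Notation and assumptions}
For $h:[0,T]\times\rr^{d-1}\to\rr$ we use the norm
\[
\|h\|_{C^r}=\max_{i+|\alpha|\le r}\ \sup_{t,x}\ (1+|x|)^{-i}\,|\partial_t^i\partial_x^\alpha h(t,x)| .
\]
It bounds $h$ and its spatial derivatives uniformly. The weight on time derivatives makes it stable under smooth time-dependent linear changes of coordinates.

\begin{ass}\label{ass}
An integer $r\ge1$, a rational $T>0$ and a radius $\rho\in(0,1]$ are fixed. We put $k=(5r+3)(128r+68)+1$, $d=k+6$, and
\[
b_1=e_5,\qquad b_2=\sum_{j=6}^d\Big(\prod_{6\le i\le d,\ i\ne j}\frac1{j^2-i^2}\Big)e_j,\qquad b_3=e_1 .
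\]
\end{ass}

Thus the plant depends on $r$ only. The letters $K$ and $c$ denote positive constants that may depend on $r,T,\rho$ and may change between formulas. The norm of $L^p(\PP)$ is $\|\cdot\|_p$, and $\sgn0=1$.

The sensors that we construct are functions of time and of five coordinates:
\[
\theta_t=X_2(t),\quad \zeta_t=X_3(t),\quad \zeta'_t=X_4(t),\quad q_t=e^{25t}X_5(t),\quad \xi_t=\sum_{j=6}^de^{j^2t}X_j(t).
\]
The first three are uncontrolled stationary Ornstein--Uhlenbeck processes. The last two split as $q=q^0+\bar q$ and $\xi=\xi^0+\bar\xi$, where
\[
\bar q_t=\int_0^te^{25s}u_1(s)\,ds,\qquad \bar\xi_t=\int_0^t\beta(s)u_2(s)\,ds,\qquad \beta(t)=\sum_{j=6}^d\langle b_2,e_j\rangle e^{j^2t}.
\]
The processes $q^0,\xi^0$ are centered Gaussian, with independent increments and nondegenerate initial values. The five \emph{hidden processes} $\theta,\zeta,\zeta',q^0,\xi^0$ are independent and have symmetric laws. Since $\beta(t)$ is a $k$th divided difference of $x\mapsto e^{xt}$,
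\begin{equation}\label{beta}
ct^k\le\beta(t)\le Kt^k,\qquad 0\le t\le T .
\end{equation}

We use three standard facts. By the stochastic Fubini theorem, expectation over the hidden processes commutes with integration against $dY$. By Fubini's theorem, independent randomization of the control does not lower $V(h)$. Finally, let $L,L'$ be the likelihoods of two integrands $h_t,h'_t$ bounded by $1$. The It\^o isometry and Gronwall's inequality give
\begin{equation}\label{stab}
\|L_T-L'_T\|_2\le K\sup_t\|h_t-h'_t\|_4 ,
\end{equation}
and all positive and negative moments of $L_T$ are bounded uniformly in the integrand.

\subsection{Main results}
An algorithm receives the integer $1/\eps$ in unary. It may ask for values of $h$ at rational points, to any number of binary digits.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] For every language in $\PS$ there is a polynomial-time map from words to triples $(h,h',\eps)$ with the following properties. The sensors $h,h'$ are $C^\infty$, have norm $\|\cdot\|_{C^r}$ at most $\rho$, and can be evaluated in polynomial time. The integer $1/\eps$ is polynomially bounded in the length of the word. If the word is in the language, then $|V(h)-V(h')|\le\eps$. Otherwise $V(h)-V(h')\ge10\eps$.
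\item[(ii)] There is an algorithm that computes $V(h)$ within $\eps$, for every $h$ with $\|h\|_{C^1}\le1$, in space polynomial in $1/\eps$.
\end{itemize}
\end{thm}

In other words, the Problem on the ball $\|h\|_{C^r}\le\rho$ is PSPACE-complete, under reductions that make two queries.

A \emph{digital controller of size $s$} is a Boolean circuit of size at most $s$, attached to a uniform time grid with at most $s$ steps. It reads the increments of $Y$ in fixed-point form with at most $s$ digits. For each step it computes, from the earlier increments, a value in $[-s,s]^3$ that is held during that step. Particle filters and neural networks in finite precision, with their random seeds fixed, are examples.

\begin{cor}\label{cor}
Let Assumption \ref{ass} hold, and consider the ball $\|h\|_{C^r}\le\rho$.
\begin{itemize}
\item[(a)] If a deterministic algorithm solves the Problem in time polynomial in $1/\eps$, uniformly on the ball, then $\mathsf P=\PS$. For a randomized algorithm with bounded error probability, the conclusion is $\mathsf{BPP}=\PS$.
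\item[(b)] Suppose there is $p$ such that every $h$ in the ball has, for every $\eps\le1/2$, a digital controller of size at most $\eps^{-p}$ and cost at most $V(h)+\eps$. Then $\PS$ equals the third level of the polynomial hierarchy.
\end{itemize}
\end{cor}

Part (b) places no limit on the time spent designing or training the controller.

\subsection{Reduction of the cost}
Put
\[
\hat\theta_t=\EE^u[\theta_T\mid\CF^Y_t],\qquad P(t)=\Big(1+\int_t^Te^{-2(T-s)}ds\Big)^{-1},\qquad w=P' .
\]
Then $c\le w\le K$ and $\int_0^Tw\,dt\le1$.

\begin{lem}\label{lem:red}
Let $|h|\le1$. The initial law may be multiplied by a probability density that depends only on $\xi_0$ and takes values in $[1/2,3/2]$.
\begin{itemize}
\item[(a)] For $(u_1,u_2)$ with $\EE^u\int_0^T(u_1^2+u_2^2)dt<\infty$,
\begin{equation}\label{red}
\min_{u_3}J(u)=J(0)+\frac12\EE^u\int_0^T\big(u_1^2+u_2^2-w\,\hat\theta_t^2\big)dt .
\end{equation}
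The minimizer satisfies $|u_3(t)|\le K\sup_{s\le t}|\hat\theta_s|$.
\item[(b)] Every control can be replaced by one of no larger cost, with $u_3$ as in (a), such that
\begin{equation}\label{mom}
\EE\Big(\int_0^T|u|^2dt\Big)^p\le K_p\qquad\text{for all }p\ge1 .
\end{equation}
The constants $K_p$ do not depend on the sensor or the density.
\end{itemize}
\end{lem}

\begin{proof}
(a) The sensor does not read $X_1$. Hence $\QQ^u$ and $\hat\theta$ do not depend on $u_3$, and the uncontrolled part of $X_1$ is centered and independent of $(\theta,Y)$. Let $Z_t=\hat\theta_t+\int_0^te^{-(T-s)}u_3\,ds$. It\^o's formula for $PZ^2$ gives
\[
\EE^u\Big[Z_T^2+\int_0^Tu_3^2\,dt\Big]=\EE^u\hat\theta_T^2+\EE^u\int_0^T\Big[\big(u_3+Pe^{-(T-t)}Z_t\big)^2-w\hat\theta_t^2\Big]dt .
\]
Add $\EE^u(\theta_T-\hat\theta_T)^2$ and the variance of the uncontrolled part of $X_1(T)$. This yields \eqref{red}, with minimizer $u_3=-Pe^{-(T-t)}Z_t$. Gronwall's inequality gives the bound on $u_3$.

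(b) We may assume $J(u)<\infty$. Let $v=(u_1,u_2)$ and
\[
\tau=T\wedge\inf\Big\{t:\ \EE^u\Big[\int_t^T|v|^2ds\Bigm|\CF^Y_t\Big]>\EE^u[\theta_T^2\mid\CF^Y_t]\Big\}.
\]
Set $v=0$ after $\tau$ and choose $u_3$ as in (a). By \eqref{red} the cost does not increase, because for the original control
\[
\EE^u\int_\tau^T|v|^2dt\ \ge\ \EE^u[\theta_T^2;\ \tau<T]\ \ge\ \EE^u\int_\tau^Tw\hat\theta_t^2\,dt .
\]
The old and new likelihoods agree up to $\tau$. So for the new control, $A_t=\int_0^t|v|^2ds$ satisfies $\EE^u[A_T-A_t\mid\CF^Y_t]\le\EE^u[\theta_T^2\mid\CF_t^Y]$ for all $t$. Garsia's inequality \cite[Chapter VI]{DM} states that this implies $\EE^uA_T^p\le p^p\,\EE^u|\theta_T|^{2p}$. Doob's inequality bounds the moments of $u_3$. The Cauchy--Schwarz inequality transfers these bounds to $\PP$.
\end{proof}

We call a control \emph{regular} if it satisfies \eqref{mom}. For regular controls all moments of $\CC(u)$ are bounded. Suppose also that $\|h\|_{C^1}\le1$ and that $h$ depends on $X_6,\dots,X_d$ only through $\xi$. Then, by \eqref{beta} and \eqref{stab},
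\begin{equation}\label{delay}
\text{setting $u_2=0$ on $[0,t]$ raises the cost of a regular control by at most $Kt^k$.}
\end{equation}

\subsection{A reference example}
For a fixed control the cost is linear in the initial law, so the optimal cost is concave in that law. We now show that it can have a corner, even for a very weak sensor. The idea is that a rare observation makes the posterior variance of $\theta$ large. It then pays to move $\xi$ far away in order to see $\theta$, and the two directions of motion are equally good.

\begin{prop}\label{prop:corner}
There are a rational $a_0\ge0$ and a $C^\infty$, polynomial-time computable sensor $h_0(t,\theta,\xi)$, with $\|h_0\|_{C^r}\le\rho/2$ and $h_0=0$ for $t\le T/4$, that have the following property. Put
\[
\varsigma=\sgn\big(\xi_0(\xi_0^2-a_0^2)\big).
\]
For $|z|\le1$, let $\CV(z)$ be the optimal cost for $h_0$ when the initial law is multiplied by $1+z\varsigma$. Then $f(z):=\CV(0)-\CV(z)$ is even and convex, and
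\[
c_0:=\lim_{z\to0}f(z)/|z|>0 .
\]
\end{prop}

\begin{proof}
Let $\chi$ be smooth and even, with $\chi=0$ on $[-1,1]$, $0<\chi<1$ for $1<|x|<2$, and $\chi=1$ for $|x|\ge2$. Put $t_1=T/2$ and $t_2=T-\omega$, where $\omega<T/4$. Take smooth functions $\psi_1,\psi_2$ with values in $[0,1]$. We require $\psi_1$ to be positive exactly on $(T/4,t_1)$, and $\psi_2$ to equal $0$ before $t_2$ and $1$ after $t_2+\omega/4$. All cutoff functions in this paper are built from $e^{-1/x}$ in the usual way. Define
\[
h_0=\alpha\big[\psi_1(t)\chi(\theta/\Theta)+\psi_2(t)\chi(\xi/D)\tanh\theta\big],\qquad \Gamma=\alpha^2\omega^2\Theta^2,\qquad D^2=\sqrt\omega\,\Gamma .
\]
We choose the rationals $\omega$ small, then $\alpha\le1$ small, then $\Theta$ large. For $\Theta,D\ge1$ we have $\|h_0\|_{C^r}\le K(\omega)\alpha$, which determines $\alpha$. In Steps 1 and 2 the constants $K,c$ do not depend on $\omega,\alpha,\Theta$.

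We may take $u_1=0$. Up to time $t_2$ the sensor reads only $|\theta|$. Hence $\hat\theta_t=0$ for $t\le t_2$, and $L_{t_2}$ does not depend on the control.

\emph{Step 1: a rare event.} We claim that, for a suitable $K$, the event
\[
E=\Big\{\EE^u\big[|\theta_{t_1}|\bigm|\CF^Y_{t_1}\big]\ge\Theta,\quad \EE^u\big[\theta_T^4\bigm|\CF^Y_{t_1}\big]\le2K\Theta^4\Big\}
\]
has positive probability. Let $A=\{|\theta_t|\ge2\Theta\text{ on }[T/4,t_1]\}$. This event contains the paths with $\theta_0\ge3e^{4T}\Theta$ whose noise part stays in $[-1,1]$. So $\PP(A)\ge e^{-K\Theta^2}$, and Gaussian tail bounds give $\EE[\theta_T^4\indi_A]\le K\Theta^4\PP(A)$.

Replacing $Y(t)$ by $Y(t)+mt$ multiplies $L_{t_1}$ by $\exp\{m\alpha\int\psi_1\chi(\theta_t/\Theta)dt\}$. The integral is maximal exactly on $A$. As $m\to\infty$, the posterior mean of $\Phi=|\theta_{t_1}|$ or $\Phi=\theta_T^4$, computed at the shifted path, therefore converges a.s.\ to
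\[
\EE[\Phi L_{t_1}\indi_A\mid Y]\,\big/\,\EE[L_{t_1}\indi_A\mid Y].
\]
For $\Phi=|\theta_{t_1}|$ this is at least $2\Theta$. For $\Phi=\theta_T^4$ it is at most $K\Theta^4$ with positive probability, since numerator and denominator have means $\EE[\theta_T^4\indi_A]$ and $\PP(A)$. So for large $m$ the shifted path lies in $E$ with positive probability. The Cameron--Martin theorem proves the claim.

\emph{Step 2: it pays to move before $t_2$.} Work on $E$, and let $\bar\EE=\EE^u[\,\cdot\mid\CF^Y_{t_1}]$. In view of \eqref{red}, we compare controls through the gain $\frac12\bar\EE\int_{t_1}^T(w\hat\theta_t^2-u_2^2)dt$.

First let $u_2=0$ on $[0,t_2]$, and put $\CE=\bar\EE\int u_2^2\,dt$. Then $\bar\EE\xi_s^2\le K(1+\omega\CE)$. By the filtering equation \cite{FKK}, $\hat\theta$ is the integral of $\EE^u[(\theta_T-\hat\theta_s)h_s\mid\CF^Y_s]$ against the innovation Brownian motion. The Cauchy--Schwarz and Chebyshev inequalities give
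\[
\bar\EE\hat\theta_t^2\le\alpha^2\int_{t_2}^T\bar\EE\big[(\theta_T-\hat\theta_s)^2;\ |\xi_s|>D\big]ds\le K\alpha^2\omega\Theta^2\,\frac{1+\sqrt{\omega\CE}}D .
\]
The gain is thus at most
\begin{equation}\label{late}
K\Gamma\,\frac{1+\sqrt{\omega\CE}}D-\frac\CE2\ \le\ K\omega^{-1/4}\sqrt\Gamma+K\sqrt\omega\,\Gamma .
\end{equation}

Next let $u_2$ be the multiple of $\beta\indi_{[t_1,3T/4]}$ that brings $\bar\xi$ to $3D$. Its energy is at most $KD^2$. For large $\Theta$ and $s\ge t_2$ we have $\bar\EE\chi(\xi_s/D)\ge1/2$. By the Markov property of $\theta$,
\[
\bar\EE[\theta_T\tanh\theta_s]\ge e^{-4T}\big(\bar\EE|\theta_s|-1\big)\ge c\Theta .
\]
Under $\bar\EE$ the processes $\theta$ and $\xi$ are independent. For $t\ge T-\omega/2$, the increment $Z=Y(t)-Y(t_2)$ therefore satisfies $\bar\EE[\hat\theta_tZ]=\bar\EE[\theta_TZ]\ge c\alpha\omega\Theta$ and $\bar\EE Z^2\le K\omega$. Hence $\bar\EE\hat\theta_t^2\ge c\alpha^2\omega\Theta^2$, and the gain is at least $(c-K\sqrt\omega)\Gamma$.

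For small $\omega$ and large $\Theta$ this exceeds \eqref{late} by at least $1$. Any control of the first kind can be switched to the second on $E$. Consequently
\begin{equation}\label{subopt}
J(u)\ge\CV(0)+\QQ^u(E)\qquad\text{whenever $u_2=0$ on $[0,t_2]$,}
\end{equation}
and $\QQ^u(E)>0$ does not depend on $u$.

\emph{Step 3: the corner.} Let $u^n$ be a minimizing sequence of regular controls for $z=0$. Multiply $u_2^n(t)$ by $\sgn\bar\xi^n_{t\wedge t_2}$. This turns $\bar\xi^n_t$ into $\bar\xi^n_t\sgn\bar\xi^n_{t\wedge t_2}$. It preserves the cost, because $h_0$ is even in $\xi$ and $\xi^0$ is symmetric. So we may assume $\bar\xi^n_{t_2}\ge0$.

Pass to a subsequence along which $\EE[L_{t_2}\bar\xi^n_{t_2}]\to\mu$ and $\EE[L_T\CC(u^n)\mid\xi_0]\to v$ weakly in $L^2$. Then $\EE v=\CV(0)$. If $\mu=0$, then $\|\bar\xi^n_{t_2}\|_4\to0$ by \eqref{mom}. By \eqref{stab}, the sequence would remain minimizing after setting $u^n_2=0$ on $[0,t_2]$. This contradicts \eqref{subopt}, so $\mu>0$.

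Let $I=\int_0^{t_2}\beta^2dt$ and $\sigma^2=\Var\xi_0$. Subtract $y\beta\indi_{[0,t_2]}/I$ from $u^n_2$. The effect on the likelihood is that of shifting $\xi_0$ by $-y$, and $\CC(u^n)$ changes by $-y\bar\xi^n_{t_2}/I+y^2/(2I)$. In the limit,
\[
\CV(0)\le\EE\big[v\,e^{-y\xi_0/\sigma^2-y^2/(2\sigma^2)}\big]-\frac{y\mu}I+\frac{y^2}{2I}.
\]
Letting $y\downarrow0$ gives $\EE[\xi_0v]\le-\sigma^2\mu/I<0$.

With $\varsigma_a=\sgn(\xi_0(\xi_0^2-a^2))$ we have $\xi_0=\frac12\int_0^\infty(\varsigma_0+\varsigma_a)\,da$. The function $a\mapsto\EE[\varsigma_av]$ is continuous, so it is nonzero at some rational $a_0\ge0$. Using $u^n$ with the weight $1+z\varsigma$ gives $\CV(z)\le\CV(0)+z\EE[\varsigma v]$. Finally, $\CV$ is concave, and it is even by the symmetry $(\xi^0,u_2)\mapsto(-\xi^0,-u_2)$. Hence $f(z)\ge|z|\,|\EE[\varsigma v]|$.
\end{proof}

\begin{rem}
At time $t$ the scheme of \cite[Section 4]{BCQ} optimizes over plans for $[t,T]$ that are $\CF^Y_t$-measurable. For our plant the best such plan has $u_1=u_2=0$, since these controls do not act on $X_1+X_2$. By \eqref{subopt}, this rule is strictly suboptimal for $h_0$, even with an exact filter and exact minimization.
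\end{rem}

\section{Games against nature as quadratic equations for martingales}\label{sec:game}

We use the theorem of Shamir \cite{Sha92}, which builds on \cite{LFKN}; see also \cite{She92}. Its protocol has public coins and perfect completeness. In the language of games against nature \cite{Pap85}, it reads as follows.

\begin{quote}
For each language in $\PS$ there is a polynomial-time map from words to Boolean circuits $C(y_1,c_1,\dots,y_m,c_m)$. The $c_i$ are independent fair bits. A player chooses $y_i$ after seeing $c_1,\dots,c_{i-1}$, and wins if $C=1$. If the word is in the language, the player can win surely. Otherwise every strategy wins with probability at most $1/2$.
\end{quote}

Write $C$ with NAND gates. For bits $x,y,z$, the relation $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-z'=2$ for some bit $z'$. Let the player announce $z,z'$ for every gate at the end of the game, and require the output bit to be $1$. Winning is then a system of linear equations in bits.

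We represent a play by a vector $a\in\rr^n$. The coordinate $a_1$ is a reference, and the others follow the order of play.
\begin{itemize}
\item A coin occupies one coordinate $a_i$, subject to $a_i^2=a_1^2$. Its value is represented by the form $(a_1^2+a_1a_i)/2$.
\item A bit of the player occupies two coordinates, subject to $a_ia_{i+1}=0$ and $a_i^2+a_{i+1}^2=a_1^2$. Its value is represented by $a_i^2$.
\end{itemize}
Substitute these forms in the linear equations, and multiply their constant terms by $a_1^2$. After adding trivial equations we obtain a system
\begin{equation}\label{quad}
a^\top R_ja=0,\qquad j=1,\dots,2n,
\end{equation}
with symmetric rational matrices of norm at most $K$. Let $n_0\in[n/2,n]$ be one plus the number of bits. By adding dummy moves we may assume that $n$ exceeds any given constant.

Call $a$ \emph{good} if $\big||a|^2-n_0\big|\le n^{-3}$ and $|a^\top R_ja|\le n^{-3}$ for all $j$.

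\begin{lem}\label{lem:game}
\begin{itemize}
\item[(a)] Suppose the player can win surely. Then there are $\{0,1\}$-valued functions $\pi_i(s_1,\dots,s_{i-1})$ such that, for all $s\in\{\pm1\}^n$, the vector $a_i=\pi_is_i$ satisfies \eqref{quad} and $|a|^2=n_0$.
\item[(b)] Suppose the winning probability is at most $1/2$. Then every square-integrable martingale difference sequence $a_1,\dots,a_n$, in any filtration, satisfies
\[
\EE\big[1+|a|^2;\ a\text{ is not good}\big]\ge n^{-3}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $\pi_i=1$ for the reference and the coins. For a bit $y$ prescribed by the winning strategy, take $(\pi_i,\pi_{i+1})=(y,1-y)$.

(b) Suppose the inequality fails. Turn $a$ into a play by giving a coin the value $(1+\sgn a_1\sgn a_i)/2$, and a bit of the player the value $\indi_{\{|a_i|>1/2\}}$.

If $a$ is good, then $|a|^2=n_0(a_1^2+O(n^{-3}))$, so $a_1^2=1+O(n^{-3})$. Each coin coordinate then has modulus $1+O(n^{-3})$. In each pair, one square is $O(n^{-3})$ and the other is $1+O(n^{-3})$. So every representing form is within $O(n^{-3})$ of its bit. The linear equations have integer coefficients, so the bits satisfy them exactly. Thus the play is won with probability at least $1-n^{-3}$.

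For a coin coordinate, the same estimate and our supposition give $\EE|a_i-\sgn a_i|\le Kn^{-3}$. Since $a_i$ has conditional mean zero, the conditional mean of $\sgn a_i$ given the past has $L^1$ norm at most $Kn^{-3}$. Follow the optimal winning probability from the current position along the play. A move of the player cannot raise it, and a coin raises its expectation by at most $Kn^{-3}$. So the play is won with probability at most $1/2+Kn^{-2}$, a contradiction.
\end{proof}

\section{Construction of the sensors and proof of hardness}\label{sec:sensor}

\subsection{Definition of the sensor}
All parameters are powers of $n$:
\begin{gather*}
\gamma=n^{-13},\qquad N=n^{200},\qquad \kappa=N^{-K_0},\qquad \delta=\kappa^{5r+3},\\
\iota=\delta^{16},\qquad \delta'=\iota^{4(2r+1)},\qquad \lambda=\delta'\delta^3\sqrt{N\kappa}.
\end{gather*}
We call a quantity \emph{small} if it is at most $KN^{c_1}\kappa^{c_2}$, with absolute constants $c_1,c_2>0$ that do not depend on $K_0$. Only finitely many such bounds occur. We fix the even integer $K_0$ so large that each of them is at most $K/N$.

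A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$, and an event is negligible if its probability is. In particular, a variable with $\|Z\|_p\le K_p\sigma$ for all $p$ satisfies $|Z|\le n\sigma$ off a negligible event. Negligible quantities stay negligible when multiplied by any fixed power of the parameters.

Let $\psi$ be smooth with values in $[0,1]$, supported in $(0,1)$, equal to $1$ on $[\kappa,1-\kappa]$, and such that $|\psi^{(j)}|\le K\kappa^{-j}$ for $j\le r$. For a time interval $I=[s,s']$, called a \emph{window}, put
\[
\psi_I(t)=|I|^{-1/2}\psi\Big(\frac{t-s}{|I|}\Big),\qquad Y(I)=|I|^{-1/2}\big(Y(s')-Y(s)\big).
\]
Let $\phi_j(x)=\sqrt2\sin(jnx)$ for $j\le2n$. Let $\nu$ be smooth, with $|\nu|\le1$ and $|\nu^{(j)}|\le K\iota^{-j}$ for $j\le r$, and equal to $\sgn(x(x^2-a_0^2))$ at distance more than $\iota$ from $\{0,\pm a_0\}$. Define
\[
M_0=\mathrm{Id}-\frac{\gamma^2}2\sum_jR_j^2,\qquad M(\eta)=M_0+\gamma\sum_j\eta_jR_j .
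\]
For a standard Gaussian vector $\eta\in\rr^{2n}$,
\begin{equation}\label{iso}
\EE\big[M(\eta)^\top M(\eta)\big]=\mathrm{Id}+\frac{\gamma^4}4\Big(\sum_jR_j^2\Big)^2=\mathrm{Id}+O(n^{-50}).
\end{equation}

We set $h=h_0+h_1$. The term $h_1$ acts in three consecutive phases, starting at time $0$, and vanishes outside the windows listed below.

\emph{Phase A} consists of $n$ blocks of $N$ steps, each step of length $\kappa^3$. Number the steps $l=1,\dots,nN$, and let $i(l)$ be the block of step $l$. The step begins with $N$ windows $I_{lj}$ and ends with $N$ windows $I'_{lj}$, all of length $\kappa^4$. With $\Lambda_{lj}=\kappa^{-1}+n(lN+j)$, put
\[
h_1=\sqrt2\,\delta\,\psi_{I_{lj}}\cos(\Lambda_{lj}q)\ \text{ on }I_{lj},\qquad
h_1=\sqrt2\,\delta\,\psi_{I'_{lj}}\sin(\Lambda_{lj}q)\,\phi_{i(l)}(\zeta)\ \text{ on }I'_{lj}.
\]

\emph{Phase B} consists of $2n$ windows $I^B_j$ of length $\kappa^4$, on which $h_1=\delta\,\psi_{I^B_j}\,\phi_j(\zeta')$.

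\emph{Phase C} consists of $n$ windows $I^C_i$ of length $\iota^4$, on which
\[
h_1=\delta'\,\psi_{I_i^C}\ \nu(\xi)\sum_{m=1}^n\Big(\delta M_0+\gamma\sum_j\phi_j(\zeta')R_j\Big)_{im}\phi_m(\zeta).
\]

The three phases end at a time $t_*\le\kappa^2$. The $C^r$ norm of $h_1$ is at most $K\delta\kappa^{-2-5r}$ in phases A and B, and at most $Kn^2\delta'\iota^{-2-8r}$ in phase C. Both bounds are small, so $\|h\|_{C^r}\le\rho$ for large $n$. The sensor is $C^\infty$ and can be evaluated in polynomial time.

The choice of $k$ gives $\lambda\ge\kappa^{k-1}$, and hence
\begin{equation}\label{flat}
t_*^k\le\kappa^2\lambda^2 .
\end{equation}
For $s,t\le t_*$ we also have
\begin{equation}\label{orth}
\EE[\phi_i(\zeta_s)\phi_j(\zeta_t)]=\indi_{\{i=j\}}+O\big(e^{-cn^2}+n^2\sqrt{t_*}\big),
\end{equation}
and likewise for $\zeta'$. The error in \eqref{orth} is small.

\subsection{Computing the conditional distribution}
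Write $L_{t_*}=L^AL^BL^C$ for the contributions of the three phases, and $\|u_1\|^2=\EE\int_0^{t_*}u_1^2\,dt$. Under $\PP$, the variables
\[
Z_{lj}=Y(I_{lj}),\qquad Z'_{lj}=Y(I'_{lj}),\qquad \eta_j=Y(I_j^B),\qquad G_i=Y(I_i^C)
\]
are independent standard Gaussians. Let $s_l$ be the start of step $l$, and $s'_l$ the start of its first window $I'_{l1}$. Define
\[
d_l=\bar q_{s'_l}-\bar q_{s_l},\qquad g_l=\frac{\langle Z_l,Z'_l\rangle}{|Z_l|},\qquad a_i=\kappa^{-1/2}\sum_{l:\ i(l)=i}\sin(d_l/\kappa)\,g_l .
\]
Each $g_l$ is standard Gaussian and independent of $\CF^Y_{s'_l}$. So $a_1,\dots,a_n$ is a martingale difference sequence, independent of $(\eta,G)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\EE|a|^2\le\kappa^{-3}\sum_l\EE d_l^2\le e^{50t_*}\|u_1\|^2 .
\end{equation}
The next lemma shows that phase A records $a$ in the conditional law of $\zeta$.

\begin{lem}\label{lem:A}
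For $t'$ in phase C, let $A_i(t')=\EE[\phi_i(\zeta_{t'})L^A\mid Y]$. Up to a negligible term,
\[
\big\|A_i(t')-\delta^2\sqrt{N\kappa}\;a_i\big\|_2\le Kn\,\delta^2\sqrt\kappa\,\|u_1\| .
\]
\end{lem}

\begin{proof}
We omit negligible terms from the bounds. On phase A, let $\CT\Phi=\int_0^\cdot\Phi_th_t\,dY(t)$. Let $\CT_0$ and $L^\circ$ be this operator and the likelihood for $u_1=0$. We expand
\[
L=1+\CT1+\CT^21+\CT^3L ,
\]
multiply by $\phi_i(\zeta_{t'})$, and condition on $Y$.

\emph{The remainder.} The map $(q^0,\zeta)\mapsto(-q^0,-\zeta)$ preserves $\CT_0$ and $L^\circ$ and changes the sign of $\phi_i(\zeta_{t'})$. So $\CT_0^3L^\circ$ contributes nothing, and it suffices to estimate $\CT^3L-\CT_0^3L^\circ$. We use the norm $\sup_t\|\Phi_t\|_2$, in which $\CT$ and $\CT_0$ have norm at most $\sigma=K\delta N^2$.

For $m=0,1,2$, the Burkholder--Davis--Gundy inequality gives $\sup_t|\CT_0^mL^\circ|\le n\sigma^m$ off a negligible event. Since $\Lambda_{lj}\le2/\kappa$ and $\|\bar q_t\|_2\le\|u_1\|$, the norm of $(\CT-\CT_0)\CT_0^mL^\circ$ is at most $Kn\sigma^{m+1}\kappa^{-1}\|u_1\|$. Now use the identities
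\begin{align*}
L-L^\circ&=\CT(L-L^\circ)+(\CT-\CT_0)L^\circ,\\
\CT^3L-\CT_0^3L^\circ&=\CT^3(L-L^\circ)+\sum_{m=0}^2\CT^{2-m}(\CT-\CT_0)\CT_0^mL^\circ .
\end{align*}
They bound the remainder by $Kn\sigma^3\kappa^{-1}\|u_1\|$. As $\delta\le\kappa^8$, this is a small multiple of $\delta^2\sqrt\kappa\|u_1\|$.

\emph{Terms of order at most two.} The constant term contributes zero. In the others, expand the sines and cosines into products $e^{\pm\mathrm i\Lambda_{lj}q^0_t}e^{\pm\mathrm i\Lambda_{lj}\bar q_t}$ of a hidden factor and an observed one. The frequencies are at least $n$ and differ by at least $n$, and $q^0_0$ is a nondegenerate Gaussian. So the first-order term, and all second-order terms whose frequencies do not cancel, carry a factor $O(e^{-cn^2})$. Terms with both times in the same window vanish, because they are odd in $\zeta$.

There remains, for each $(l,j)$ and with $\Lambda=\Lambda_{lj}$, the term
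\begin{equation}\label{second}
\delta^2\int\psi_{I'_{lj}}(t)\ \mathrm{Im}\Big[e^{\mathrm i\Lambda\bar q_t}\int\psi_{I_{lj}}(s)\,\mathcal K(s,t)\,e^{-\mathrm i\Lambda\bar q_s}\,dY(s)\Big]dY(t),
\end{equation}
where
\[
\mathcal K(s,t)=e^{-\Lambda^2\Var(q^0_t-q^0_s)/2}\ \EE[\phi_i(\zeta_{t'})\phi_{i(l)}(\zeta_t)] .
\]
Since $\Lambda^2\kappa^3\le4\kappa$, \eqref{orth} shows that $\mathcal K-\indi_{\{i(l)=i\}}$ is small.

We make three replacements in \eqref{second}. Each changes it in $L^2$ by a small multiple of $\delta^2\sqrt\kappa\|u_1\|$.
\begin{itemize}
\item[(1)] Replace $\bar q_s$ by $\bar q_{s_l}$. Here we use the It\^o isometry and $\Lambda\|\bar q_s-\bar q_{s_l}\|_2\le K\sqrt N\kappa\|u_1\|$. The imaginary part becomes $\sin(\Lambda(\bar q_t-\bar q_{s_l}))$ times the Gaussian variable $\int\psi_{I_{lj}}(s)\mathcal K(s,t)\,dY(s)$.
\item[(2)] Replace this sine by $\sin(d_l/\kappa)$. The two differ in $L^2$ by at most $K(\sqrt N\kappa+n^2N^2\kappa^{3/2})\|u_1\|$, and the Gaussian factor is at most $n$ off a negligible event.
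\item[(3)] Replace the Gaussian factor by $\indi_{\{i(l)=i\}}Z_{lj}$, and $\psi_{I'_{lj}}$ by $|I'_{lj}|^{-1/2}\indi_{I'_{lj}}$. The first difference is a Gaussian of small variance, and the second is small in $L^2(dt)$. We also use $\|\sin(d_l/\kappa)\|_2\le K\sqrt\kappa\|u_1\|$.
\end{itemize}
There are $nN^2$ pairs $(l,j)$, so the total error is of the same kind. What remains is
\[
\delta^2\sum_{l:\ i(l)=i}\sin(d_l/\kappa)\,|Z_l|\,g_l .
\]
Off a negligible event, $\big||Z_l|-\sqrt N\big|\le n$. The summands are martingale differences. So replacing $|Z_l|$ by $\sqrt N$ costs at most $Kn\delta^2\sqrt\kappa\|u_1\|$, by \eqref{energy}.
\end{proof}

Phases B and C transfer this information to the sign $\varsigma$. Put
\[
p=\EE[L_{t_*}\mid Y,\xi^0],\qquad \bar p=\EE[p\mid Y],\qquad z=\EE[\varsigma p\mid Y].
\]
The variables $\bar p$ and $z$ are $\CF^Y_{t_*}$-measurable, and $|z|\le\bar p$.

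\begin{lem}\label{lem:post}
If $u_2=0$ on $[0,t_*]$, then
\[
\|p-\bar p-z\varsigma\|_2+\big\|z-\lambda\,G^\top M(\eta)a\big\|_2\le Kn^{-50}\big(\lambda\|u_1\|+\lambda^2\big).
\]
\end{lem}

\begin{proof}
Let $B_0=\EE[L^B\mid Y]$, and $B_j(t)=\EE[\phi_j(\zeta'_t)L^B\mid Y]$ for $t$ in phase C. Expand $L^B$ to first order; the remainder is $O(n\delta^2)$ in $L^2$. By \eqref{orth}, both $\|B_0-1\|_2$ and $\|\delta^{-1}B_j(t)-\eta_j\|_2$ are small.

Expand $L^C=1+I_1+I_2+I_3$, where $I_1,I_2$ are the first two iterated integrals and $I_3$ is the remainder. Given the hidden processes, these terms are independent of $L^AL^B$. We multiply each by $L^AL^B$ and condition on $(Y,\xi^0)$.

The constant gives a function of $Y$. The term $I_3$ contributes at most $K(n^3\delta')^3$, which is a small multiple of $\lambda^2$.

The term $I_2$ depends on $\xi^0$ only through $\nu(\xi^0_s)\nu(\xi^0_t)$, with $s,t$ in phase C. This product equals $1$ unless $\xi^0_s$ is within $2\iota$ of $\{0,\pm a_0\}$ or $|\xi^0_t-\xi^0_s|>\iota$. The exception has probability at most $K\iota$. So $I_2$ gives a function of $Y$, up to an error $K(n^3\delta')^2\sqrt\iota$. This is again a small multiple of $\lambda^2$.

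Since $(q^0,\zeta)$ and $\zeta'$ are independent, the term $I_1$ gives exactly
\[
\delta'\sum_{i,m}\int\psi_{I^C_i}(t)\,\nu(\xi^0_t)\Big(\delta B_0M_0+\gamma\sum_jB_j(t)R_j\Big)_{im}A_m(t)\,dY(t).
\]
The three random factors in the integrand are independent. The difference $\nu(\xi^0_t)-\varsigma$ is small in $L^2$, because $t\le\kappa^2$. By Lemma \ref{lem:A} and the estimates for the $B_j$, this expression equals $\varsigma\lambda G^\top M(\eta)a$ up to $Kn^2N^{-1/2}\lambda\|u_1\|$ and a negligible term.

So, within the stated error, $p$ is a function of $Y$ plus $\varsigma\lambda G^\top M(\eta)a$. The sign $\varsigma$ is fair and independent of $Y$. Hence $\bar p+z\varsigma$ is the orthogonal projection of $p$ onto the functions of $(Y,\varsigma)$, and both bounds follow.
\end{proof}

\subsection{The optimal cost}
Let $F=f$ on $[-1/2,1/2]$ and $F(z)=2f(1/2)|z|$ elsewhere. Then $F$ is Lipschitz and $0\le F(z)\le K|z|$. Define
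\[
\CG(u_1)=\EE F\big(\lambda G^\top M(\eta)a\big)-\tfrac12\|u_1\|^2,\qquad \mathrm{err}(u_1)=Kn^{-50}\big(\lambda^2+\|u_1\|^2\big).
\]

\begin{lem}\label{lem:value}
For the sensor $h=h_0+h_1$ the following hold.
\begin{itemize}
\item[(a)] Every regular control satisfies $\CV(0)-J(u)\le\CG(u_1)+\mathrm{err}(u_1)$.
\item[(b)] Every $u_1$ on $[0,t_*]$ with $\int_0^{t_*}u_1^2\,dt\le1$ a.s.\ satisfies $\CV(0)-V(h)\ge\CG(u_1)-\mathrm{err}(u_1)$.
\end{itemize}
\end{lem}

\begin{proof}
First consider a regular control with $u_2=0$ before $t_*$ and $u_1=0$ after $t_*$. Write $L_T=L_{t_*}L'$, where $L'$ is the likelihood of $h_0$, and $\CC(u)=\frac12\int u_1^2\,dt+\CC'$.

Off a negligible event, $|L_{t_*}-1|\le\kappa$. Moreover, $L'\CC'$ is bounded in $L^2$ and does not involve $q^0,\zeta,\zeta'$. Lemma \ref{lem:post} therefore gives
\begin{equation}\label{split}
\Big|J(u)-\tfrac12\|u_1\|^2-\EE\big[(\bar p+z\varsigma)L'\CC'\big]\Big|\le\mathrm{err}(u_1).
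\end{equation}
We also have the pointwise bound
\begin{equation}\label{hom}
\big|\bar pf(z/\bar p)-F(z)\big|+|z|\indi_{\{|z|>\bar p/2\}}\le K|z|\big(|z|+|\bar p-1|\big).
\end{equation}
If $|z|+|\bar p-1|\le1/4$, this follows from the Lipschitz property of $F$. Otherwise it holds because the left side is at most $K|z|$. By Lemma \ref{lem:post}, \eqref{iso} and \eqref{energy}, $\|z\|_2\le K(\lambda\|u_1\|+\lambda^2)$. Since $\|\bar p-1\|_2$ is small, the right side of \eqref{hom} has expectation at most $\mathrm{err}(u_1)$.

(a) Setting $u_1=0$ after $t_*$ does not raise the cost. By \eqref{delay} and \eqref{flat}, we may also set $u_2=0$ before $t_*$. Once $Y$ is frozen on $[0,t_*]$, the pair $(u_2,u_3)$ is a control for $h_0$. Since $\EE\bar p=1$,
\[
\EE\big[(\bar p+z\varsigma)L'\CC'\big]\ge\EE\big[\bar p\,\CV(z/\bar p)\big]=\CV(0)-\EE\big[\bar pf(z/\bar p)\big].
\]
Now apply \eqref{split}, \eqref{hom} and Lemma \ref{lem:post}.

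(b) Take a grid of mesh at most $t_*^k$ in $[-1/2,1/2]$. For each grid point $\hat z$, Lemma \ref{lem:red} provides a regular $t_*^k$-optimal control for $h_0$ and the weight $1+\hat z\varsigma$, with $u_1=0$. Its component $u_3$ vanishes on $[0,t_*]$, since $\hat\theta=0$ there. By \eqref{delay} we may set $u_2=0$ on $[0,t_*]$, at a price $Kt_*^k$. The cost of this control is an affine function of the weight parameter, with bounded slope.

Use the given $u_1$ up to $t_*$. Afterwards use the control whose grid point is nearest to $z/\bar p$. As its observation increments on $[0,t_*]$, supply those of an independent Brownian motion. For this randomized control,
\[
\EE\big[(\bar p+z\varsigma)L'\CC'\big]\le\EE\big[\bar p\,\CV(z/\bar p)\big]+Kt_*^k+K\,\EE\big[|z|;\ |z|>\bar p/2\big].
\]
We conclude as in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $h$ be the sensor built from the system \eqref{quad} of the given word. Let $h'$ be the sensor with the same $n$ and all $R_j=0$. Put $\eps=\lambda^2n^{-39}$, so that $1/\eps$ is a fixed power of $n$.

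\emph{Step 1: a scalar function.} For $v\ge0$ and a standard Gaussian $Z$, let
\[
\Psi(v)=\lambda^{-2}\,\EE F(\lambda^2\sqrt v\,Z)-v/2 .
\]
By Proposition \ref{prop:corner}, $\Psi(v)\to c_0\sqrt{2v/\pi}-v/2$ as $n\to\infty$, uniformly on bounded sets. The convergence holds in $C^2$ on compact subsets of $(0,\infty)$, since derivatives can be put on the Gaussian density. Also $-v/2\le\Psi(v)\le K\sqrt v-v/2$.

Hence, for large $n$, $\Psi$ has a unique maximizer $v_*\to2c_0^2/\pi$, with maximum $\Psi_*\to c_0^2/\pi$, and
\begin{equation}\label{Psi}
c\min\{(v-v_*)^2,\ |v-v_*|\}\le\Psi_*-\Psi(v)\le K(v-v_*)^2,\qquad v\ge0 .
\end{equation}
Put $\hat a=a/\lambda$, $U=\|u_1\|/\lambda$ and $S=|M(\eta)\hat a|^2$. Conditioning on $(a,\eta)$ gives
\begin{equation}\label{G}
\lambda^{-2}\CG(u_1)=\EE\Psi(S)+\tfrac12\big(\EE S-U^2\big).
\end{equation}
By \eqref{iso} and \eqref{energy}, $\EE S\le(1+Kn^{-50})U^2$. In particular $\lambda^{-2}\CG(u_1)\le KU-U^2/2$, so $\CG+\mathrm{err}$ is negative unless $U\le K$. Lemmas \ref{lem:red}(b) and \ref{lem:value}(a) now give
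\begin{equation}\label{upper}
\lambda^{-2}\big(\CV(0)-V(h)\big)\le\max\Big\{0,\ \sup_{u_1}\EE\Psi(S)\Big\}+Kn^{-50}\le\Psi_*+Kn^{-50}.
\end{equation}
The same holds for $h'$.

\emph{Step 2: words in the language.} Let $c_l$ be $\CF^Y_{s_l}$-measurable with $|c_l|\le1$. Choose $e^{25t}u_1(t)$ constant on $[s_l,s'_l]$, and zero on the rest of the step, so that $d_l=\kappa\arcsin(\lambda\sqrt\kappa\,c_l)$. Since $s'_l-s_l=\kappa^3(1-N\kappa)$, we obtain
\[
\hat a_i=\sum_{l:\ i(l)=i}c_lg_l,\qquad U^2\le(1+K/N)\,\EE|\hat a|^2,\qquad \int_0^{t_*}u_1^2\,dt\le1 .
\]

Such sums approximate the signs $\mathsf s_i=\sgn\sum_{i(l)=i}g_l$. This is the known estimate for discrete hedging of a digital option \cite{GT01}, and we recall the argument. View the $g_l$ of one block as the unit increments of a Brownian motion $b$. Then $\sgn b_N=\int_0^NH_t\,db_t$, where
\[
H_t=\frac{2\,e^{-b_t^2/(2(N-t))}}{\sqrt{2\pi(N-t)}}
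\]
is a martingale on $[0,N)$ with $\EE H_t^2=(2/\pi)(N^2-t^2)^{-1/2}$. Freezing $H$ at the integers gives coefficients bounded by $1$. The squared $L^2$ error is
\[
1-\sum_{l=0}^{N-1}\EE H_l^2\le\int_{N-1}^N\EE H_t^2\,dt\le KN^{-1/2}.
\]

Take the functions $\pi_i$ of Lemma \ref{lem:game}(a), evaluated at the signs $\mathsf s_1,\dots,\mathsf s_{i-1}$, and put $a^\circ_i=\sqrt{v_*/n_0}\,\pi_i\mathsf s_i$. By the above, we can choose the $c_l$ so that $\|\hat a-a^\circ\|_2\le KN^{-1/4}=Kn^{-50}$.

The vector $a^\circ$ satisfies \eqref{quad} and $|a^\circ|^2=v_*$. So $S^\circ=|M(\eta)a^\circ|^2$ satisfies $\|S^\circ-v_*\|_2\le Kn\gamma^2$ and $\EE S^\circ\ge v_*$. Since $F$ is Lipschitz, \eqref{Psi} and \eqref{G} give
\[
\lambda^{-2}\CG(u_1)\ge\EE\Psi(S^\circ)-Kn^{-50}\ge\Psi_*-Kn^{-50}.
\]
With Lemma \ref{lem:value}(b) and \eqref{upper}, this shows
\begin{equation}\label{yes}
\big|V(h)-\CV(0)+\lambda^2\Psi_*\big|\le K\lambda^2n^{-50}.
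\end{equation}
The same argument with $a^\circ=(\sqrt{v_*/n}\,\mathsf s_i)_{i\le n}$ shows that $h'$ satisfies \eqref{yes} for every word.

\emph{Step 3: words outside the language.} Fix a value of $\hat a$ for which $a'=\sqrt{n_0/v_*}\,\hat a$ is not good, and let $\EE_\eta$ denote expectation over $\eta$. The variable $S-v_*$ is a polynomial of degree two in Gaussian variables. Its $L^4$ norm is therefore at most three times its $L^2$ norm $\Sigma$ \cite[Chapter 5]{Jan97}. By the Paley--Zygmund inequality, $|S-v_*|\ge\Sigma/2$ with probability at least $c$. So \eqref{Psi} gives
\[
\Psi_*-\EE_\eta\Psi(S)\ge c\min\{\Sigma^2,\Sigma\}.
\]

If $|\hat a|^2>2v_*$, then $\Sigma\ge\EE_\eta S-v_*\ge|\hat a|^2/2$. Otherwise $1+|a'|^2\le3n$, and at least one of the numbers $\big||\hat a|^2-v_*\big|$ and $|\hat a^\top R_j\hat a|$ exceeds $cn^{-4}$. In this case
\[
\EE_\eta S=|\hat a|^2+O(n^{-50}),\qquad \EE_\eta[S\eta_j]=2\gamma\big(\hat a^\top R_j\hat a+O(n\gamma^2)\big),
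\]
so $\Sigma\ge c\gamma n^{-4}$. In both cases,
\[
\Psi_*-\EE_\eta\Psi(S)\ge c\gamma^2n^{-9}\big(1+|a'|^2\big).
\]
For every control, $a'$ is a martingale difference sequence. Lemma \ref{lem:game}(b) thus gives $\EE\Psi(S)\le\Psi_*-c\gamma^2n^{-12}=\Psi_*-cn^{-38}$. By \eqref{upper}, and by \eqref{yes} for $h'$,
\[
V(h)-V(h')\ge c\lambda^2n^{-38}\ge10\eps
\]
for large $n$. For words in the language, \eqref{yes} gives $|V(h)-V(h')|\le K\lambda^2n^{-50}\le\eps$.
\end{proof}

\section{Time discretization and the upper bound}\label{sec:disc}

We discretize under the reference measure, in the spirit of \cite{LTT,DPY}. Take a uniform grid of step $\tau\le1$. Let $J_\tau(u)$ be the cost \eqref{cost} with $h_t$ frozen at the last grid point in the likelihood.

\begin{lem}\label{lem:disc}
Let $\|h\|_{C^1}\le1$ and $\CE\ge1$. If $\int_0^T|u|^2dt\le\CE$ a.s., then $|J(u)-J_\tau(u)|\le K\CE^2\sqrt\tau$. Moreover, $V(h)$ is within $K(\CE^{-1}+\CE^2\sqrt\tau)$ of the infimum of $J_\tau$ over those such controls that are constant on grid intervals and take values in $\tau\mathbb Z^3$.
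\end{lem}

\begin{proof}
The first $d$ modes have $L^4$ norm at most $K\sqrt\CE$, and their increments within a step have $L^4$ norm at most $K\sqrt{\CE\tau}$. Also $\|\CC(u)\|_2\le K\CE$. The first claim follows from \eqref{stab}.

Stop a regular control when its energy reaches $\CE$. By \eqref{mom}, this changes the cost by at most $K/\CE$. On each grid interval, replace the stopped control by its average over the preceding interval, rounded toward zero in $\tau\mathbb Z^3$; use $0$ on the first interval. The energy does not increase. The primitive of the control, and hence each of the first $d$ modes, changes by at most $K\sqrt{\CE\tau}$. By \eqref{stab}, the cost rises by at most $K\CE^2\sqrt\tau$. Together with the first claim, this proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Choose $\CE$ and $1/\tau$ polynomial in $1/\eps$, so that the error in Lemma \ref{lem:disc} is at most $\eps/2$. The integrand of $J_\tau$ is an explicit function of the control values and of a standard Gaussian vector $Z$ of polynomial length. This vector generates the increments of $Y$ and the grid values of the first $d$ uncontrolled modes.

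Uniformly in the control values, the integrand and its gradient in $Z$ are bounded by $\exp\{\mathrm{poly}(1/\eps)(1+|Z|)\}$. So $Z$ may be truncated and rounded to polynomially many digits, with error at most $\eps/4$ for all controls.

By backward induction, the resulting infimum is the value of a tree of polynomial depth. Its nodes alternate between minima over control values, subject to the energy bound, and averages over increments of $Y$. At the end one averages over the hidden variables. Every node has a description of polynomial length. Depth-first evaluation, with polynomially many digits, therefore uses polynomial space.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The computed approximations of $V(h)$ and $V(h')$ differ by at most $3\eps$ for words in the language, and by at least $8\eps$ for other words.

(b) We argue in the manner of Karp and Lipton \cite{KL80}. A digital controller of size $s$ has energy at most $3Ts^2$. Apply Lemma \ref{lem:disc} on a refinement of its grid. The integrand of $J_\tau$ has variance polynomial in $s$. For the sensors of Theorem \ref{thm:main}(i), a median of Monte Carlo averages therefore estimates the cost within $\eps$, with failure probability $2^{-m}$, in time polynomial in $s,m,1/\eps$.

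There are $2^{\mathrm{poly}(s)}$ controllers of size at most $s=\eps^{-p}$. For a polynomially large $m$, one random string thus gives accurate estimates for all of them with high probability. An $\mathsf{NP}$ oracle finds the least estimate, which is within $2\eps$ of the optimal cost. Doing this for $h$ and $h'$ decides the language, since the two results differ by at most $5\eps$ in one case and by at least $6\eps$ in the other. Hence $\PS\subset\mathsf{BPP}^{\mathsf{NP}}$. The latter class lies in the third level of the polynomial hierarchy, by the relativized form of $\mathsf{BPP}\subset\Sigma_2^p$ \cite{Lau83}.
\end{proof}

\section{Concluding remarks}
For the heat equation \eqref{sde}, the dual effect alone makes optimal control as hard as any problem in $\PS$. Linear dynamics, a quadratic cost, a short horizon and a weak smooth sensor do not suffice for a uniform polynomial bound on the work. Only $d$ modes enter the proof, so the results also hold for a nondegenerate Ornstein--Uhlenbeck system in $\rr^d$.

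The large value of $d$ serves only to obtain \eqref{delay}. If the second actuator may be switched on after the start, one can take $b_2(t)=e_6\indi_{\{t\ge T/8\}}$. The same proof then works for every $r$ with a sensor that reads five coefficients.

The results are asymptotic and concern the worst case over a ball of sensors. The constant $c_0$ comes from a rare event, and we have not optimized any exponent. They therefore do not limit what a heuristic can achieve at moderate accuracy, or for one particular sensor such as the arctangent used in \cite{BCQ}. We do not know whether hardness persists for fully distributed control, or for time-independent sensors when every mode is driven by noise.

\end{document}
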